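# An Exact Power Law for the Worst-Case Nyquist Limit of Spectral Lines Observed at Sufficiently Many Irregular Instants

Claude

*Autonomous unpublished manuscript*

**Abstract**—Irregular sampling allows spectral analysis beyond the Nyquist frequency. We determine how far it can go, in the worst case over signals and bounded noise. A sum of $K$ cisoids, with no frequency grid and no separation assumption, is observed at $N$ instants, and the noise may be amplified by a factor of order $1/\varepsilon$.

For every sampling scheme of duration $T$, the usable bandwidth is at most of order $T^{-1}\varepsilon^{-(N-2)/(2K-1)}$. We prove that random instants attain this order as $\varepsilon\to0$, provided that $N$ exceeds a threshold depending only on $K$. The constants depend on $K$, $N$ and the confidence level. For such $N$, almost every scheme has the optimal exponent, including almost every scheme with prescribed day/night gaps. We also obtain the sharp leading constant in the number of samples needed for a wide band at small $\varepsilon$.

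The proof differentiates along the torus defined by the approximate integer relations between frequencies, and then classifies the nearly extremal signals. The results concern stability, and no fast algorithm is claimed.

**Index Terms**—Aliasing, Diophantine approximation, irregular sampling, sparse representations, spectral analysis, stability.

## I. INTRODUCTION

Any search for spectral lines begins with the choice of a largest frequency $f_{\max}$. With regular sampling, the Nyquist limit settles this choice. With irregular sampling, two frequencies are exact aliases only if the instants lie on a common lattice [1], [2]. A generic scheme therefore seems to have no limit.

Bourguignon, Carfantan and Idier [3] use this freedom in an $\ell^1$ method on a fine frequency grid. Since coherence conditions fail at high resolution, they rely on the Unique Representation Property, and show that it holds except for isolated values of $f_{\max}$. Rank conditions for thinned regular schemes are studied in [4]. Off the grid, general theorems on analytic models give identifiability from a number of random samples proportional to the number of parameters [5], [6]. These results do not say how much noise can be tolerated as $f_{\max}$ grows.

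Quantitative results exist in two other regimes.

- Compressed sensing gives recovery guarantees on a grid [7], for separated frequencies [8], [9], and without separation [10], [11]. The number of samples grows at least logarithmically with the bandwidth, so these results do not describe a fixed set of instants.
- In super-resolution, the band is fixed and the lines approach each other. The noise amplification is then a power of the super-resolution factor [12], with exponent $2K-1$ for $K$ lines [13], [14].

This paper determines the trade-off between bandwidth, noise and number of samples. For sufficiently many random instants, the limit is

$$f_{\max}\asymp T^{-1}\varepsilon^{-(N-2)/(2K-1)},$$

and no scheme of the same duration has a larger order. For $K=1$, this is essentially classical simultaneous approximation [15]. For several lines, a union bound based on the Turán–Nazarov inequality [16] gives $(2K-1)^2$ in the denominator. To our knowledge, the correct exponent was not known for $K\ge2$.

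Our starting point is Nazarov's method, which removes one line at a time by differentiation. If the frequencies have $r$ independent degrees of freedom, each such step pays for $r$ frequencies in the union bound. We show that a suitable derivative then removes $r$ lines at once, so that each line is paid for only once.

Section II states the results. Section III develops the differentiation argument, which gives the exponent to leading order in $N$. Section IV analyzes the case of equality and obtains the exact exponent. Technical proofs are in the appendices.

## II. STATEMENT AND MAIN RESULTS

### A. Noise Amplification in Spectral Analysis

Normalize the observation interval to $I=[0,1]$, and put $F=2\pi f_{\max}T$ and $\|x\|=\sup_I|x|$. For $m\ge2$, let $\mathcal E_m(F)$ be the set of sums

$$x(\tau)=\sum_{k=1}^m a_ke^{i\omega_k\tau},\qquad a_k\in\mathbb C,\quad \omega_k\in[-F,F].$$

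For $\boldsymbol t=(t_1,\dots,t_N)\in I^N$, define

$$\sigma_m(\boldsymbol t,F)=\inf_{0\ne x\in\mathcal E_m(F)}\frac{\max_n|x(t_n)|}{\|x\|}.\tag{1}$$

*Property 1:* Let $x\in\mathcal E_K(F)$ be sampled with errors of modulus at most $\eta$. Any $\hat x\in\mathcal E_{K'}(F)$ that fits the data within $\eta$ satisfies $\|\hat x-x\|\le2\eta/\sigma_{K+K'}$. Conversely, every estimator has worst-case error at least $\eta/\sigma_{2K}$.

*Proof:* The first claim is (1) applied to $\hat x-x$. For the second, scale a nearly extremal element of $\mathcal E_{2K}(F)$ so that its samples are bounded by $2\eta$, and split it as $x-x'$ with $x,x'\in\mathcal E_K(F)$. The samples of $(x+x')/2$ are compatible with both signals. ∎

The first claim applies, for instance, to a sparse $\ell^1$ estimate computed on any grid. Property 1 leads us to define the *Nyquist limit at level $\varepsilon$* by

$$F_m(\boldsymbol t,\varepsilon)=\sup\{F>0:\sigma_m(\boldsymbol t,F)\ge\varepsilon\},$$

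with $\sup\emptyset=0$. The estimation of $K$ lines corresponds to $m=2K$. Throughout,

$$0<\varepsilon<1,\qquad\delta=\varepsilon^{1/(m-1)}.$$

### B. A Limit Valid for Every Sampling Scheme

*Property 2:* If $N\ge3$ and the instants span a length $L>0$, then

$$F_m(\boldsymbol t,\varepsilon)\le\frac{\pi(m-1)5^{N-2}}{L}\,\varepsilon^{-(N-2)/(m-1)}.\tag{2}$$

*Proof:* Let $t_1$ and $t_N$ be the extreme instants, and put $M=\lfloor\pi/\delta\rfloor+1\le5/\delta$. By Dirichlet's theorem [15], there is an integer $1\le j\le M^{N-2}$ such that every $j(t_n-t_1)/L$ is within $1/M$ of an integer. The signal

$$x(\tau)=\sin^{m-1}\big(\pi j(\tau-t_1)/L\big)\tag{3}$$

has norm one and $m$ frequencies of modulus at most $\pi(m-1)j/L$. Its samples are smaller than $\varepsilon$ in modulus. ∎

The lines in (3) are well separated, so this obstruction is one of aliasing rather than resolution.

### C. Random Sampling Attains the Limit

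In both theorems, the instants are independent and uniform on $I$.

**Theorem 1:** For each $m\ge2$ there is $N_0(m)$ with the following property. If $N\ge N_0(m)$, then for all $\xi>0$ and $0<\varepsilon<1$,

$$\mathbb P\Big[F_m(\boldsymbol t,\varepsilon)<\xi\,\varepsilon^{-(N-2)/(m-1)}\Big]\le C(m,N)\big(\xi+\varepsilon^{1/(m-1)}\big).\tag{4}$$

For such $N$ and almost every $\boldsymbol t\in I^N$,

$$\lim_{\varepsilon\to0}\frac{\log F_m(\boldsymbol t,\varepsilon)}{\log(1/\varepsilon)}=\frac{N-2}{m-1}.$$

The second theorem has constants that do not depend on $N$.

**Theorem 2:** Let $m\ge2$, $0<\eta\le1$, $F\ge1$ and $\varepsilon\le\varepsilon_0(m,\eta)$. If

$$N\ge(1+\eta)(m-1)\frac{\log F}{\log(1/\varepsilon)}+C(m),$$

then $\sigma_m(\boldsymbol t,F)\ge\varepsilon$ with probability at least $1-\varepsilon$.

By (2), no scheme spanning $I$ can lower the leading constant $m-1$. Two further consequences follow.

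- Bound (4) holds, with another constant, for any law on $I^N$ with bounded density. This covers instants drawn only at night, and a fixed schedule with independent uniform jitter.
- For $K$ real sinusoids, take $m=4K$. Signal (3) is then a sum of $2K$ real sinusoids, so the exact exponent for real data is $(N-2)/(4K-1)$ when $N\ge N_0(4K)$.

Some condition on $N$ is needed, since $\sigma_m=0$ when $N<m$. We do not compute $N_0(m)$.

## III. A DESCENT BASED ON RELATIONS BETWEEN FREQUENCIES

From now on, $C$ and $c$ denote positive constants that depend only on $m$ and may change from line to line. The same holds for constants in $O(\cdot)$. We assume that $\varepsilon$ is sufficiently small and that $F\ge1$.

### A. Preliminaries and the Direct Union Bound

The Turán–Nazarov inequality [16] states that, for a nonzero sum $P$ with at most $n\ge2$ real frequencies and any interval $J$,

$$\big|\{s\in J:|P(s)|\le\rho\sup\nolimits_J|P|\}\big|\le C\rho^{1/(n-1)}|J|,\tag{5}$$

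with an absolute constant. We also use a bound on logarithmic derivatives, of the kind employed in [16], and a discretization.

*Lemma 1:* If $0\ne P\in\mathcal E_m(\Lambda)$ and $|J|\ge1/\Lambda$, then
$$\big|\{s\in J:|P(s)|\le\rho|P'(s)|/\Lambda\}\big|\le C\rho|J|.$$

Call $x$ a *grid sum* if $1/2\le\|x\|\le2$, its $m$ frequencies are distinct elements of $\varepsilon^2\mathbb Z\cap[-F-1,F+1]$, and its amplitudes lie in $\varepsilon^2\mathbb Z[i]$ with $|a_k|\le\varepsilon^{-2m}$.

*Lemma 2:*

(i) If the frequencies of $x$ are at least one apart, then $\|x\|/m\le\max_k|a_k|\le C\|x\|$.

(ii) If $\sigma_m(\boldsymbol t,F)<\varepsilon$, then some grid sum satisfies

$$|x(t_n)|\le2\varepsilon\quad\text{for all }n.\tag{6}$$

*Proof:* See Appendix I for both lemmas. ∎

Up to modulation, there are at most $\varepsilon^{-C}F^{m-1}$ grid sums. By (5), each satisfies (6) with probability at most $(C\delta)^N$. The resulting union bound loses a factor $m-1$ in the exponent, because it treats every sum as if it were as flat as (3).

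### B. Types and Ranks

Put $H=\varepsilon^{-7m}$. For a grid sum with frequency vector $\omega$, define

$$\mathcal R=\Big\{q\in\mathbb Z^m:\ \sum_kq_k=0,\ \max_k|q_k|\le H,\ |q\cdot\omega|\le H\Big\},\qquad U=\mathcal R^\perp.$$

The space $U\subset\mathbb R^m$ is rational and contains $(1,\dots,1)$. Its image modulo $2\pi\mathbb Z^m$ is a torus $\mathbb T_U$.

The *type* of the grid sum consists of its amplitudes, a maximal independent subset of $\mathcal R$ chosen by a fixed rule, and the values of $q\cdot\omega$ on that subset. There are at most $\varepsilon^{-C}$ types, and the type determines $U$.

Let $p_k\in U^*$ be the restriction of the $k$th coordinate to $U$. For $y(\tau)=\sum_kb_ke^{i\omega_k\tau}$, write $Y(\theta)=\sum_kb_ke^{i\theta_k}$. The *points* of $y$ are the distinct $p_k$ with $b_k\ne0$. The *rank* of $y$ is the dimension of their affine span.

If $y$ has rank $r$, all its frequency differences are determined by the type and by $r$ of these differences. Indeed, each coordinate difference is a combination of $r$ fixed ones modulo $U^\perp=\operatorname{span}\mathcal R$.

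We shall attach positive test functions $g$ on $I$ to each grid sum, without reference to $\boldsymbol t$. Say that $g$ has *cost $r$* if it is determined by the type, by $r$ frequency differences, and by a label with at most $C$ possible values.

*Lemma 3:* With probability at least $1-\varepsilon$, every such function of cost $r$ satisfies

$$\sum_n\log g(t_n)\le r\log F+N\log\int_Ig+C\log\frac1\varepsilon.\tag{7}$$

*Proof:* At most $\varepsilon^{-C}F^r$ functions of cost $r$ occur. Since $\mathbb E\prod_ng(t_n)=(\int_Ig)^N$, Markov's inequality and a union bound give (7). ∎

The integrals can be estimated on the torus. For a function $g$ of the phases, let $[g]$ be the supremum over $\theta$ of the Haar mean of $g(\theta+u)$, $u\in\mathbb T_U$.

*Lemma 4:* Let $g\ge0$ be $\varepsilon^{-6m}$-Lipschitz on $(\mathbb R/2\pi\mathbb Z)^m$ and invariant under a common shift of all phases. Then

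$$\int_Ig(\omega\tau)\,d\tau\le C(1+[g]).$$

*Proof:* Fejér summation gives a trigonometric polynomial $\tilde g\ge0$ with $|\tilde g-g|\le1$, whose frequencies satisfy $\sum q_k=0$ and $\max|q_k|\le H$. Fix an integrable function $\phi\ge\mathbf 1_I$ with Fourier transform supported in $[-1,1]$.

Only frequencies $q\in\mathcal R$ contribute to $\int\phi(\tau)\tilde g(\omega\tau+u)\,d\tau$. This integral is therefore independent of $u\in U$. Averaging over $\mathbb T_U$ bounds it by $(1+[g])\int\phi$. ∎

All the phase functions used below meet the Lipschitz condition, because their coefficients are at most $\varepsilon^{-2m}$ and each denominator is at least $\varepsilon$.

### C. Removing Several Lines at Once

*Lemma 5:* Let $y$ have rank $r\ge1$ and $|b_k|\le\varepsilon^{-2m}$. There are $v^0,\dots,v^r\in U$, with $|v_k^j|\le1$ whenever $b_k\neq0$, such that the sums $y_j=\sum_kv_k^jb_ke^{i\omega_k\tau}$ have these properties:

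(i) $y=y_0+\dots+y_r$;

(ii) each $y_j$ has at least $r$ fewer points than $y$;

(iii) $g_j=(|Y_j|+\varepsilon)/(|Y|+\varepsilon)$ satisfies $[g_j]\le C\log(1/\varepsilon)$.

*Proof:* As in Auerbach's lemma, choose $r+1$ points of $y$ that span a simplex of maximal volume. Its barycentric coordinates sum to one, and each vanishes at $r$ vertices. By maximality, they have modulus at most one at every point of $y$.

The affine span of the points misses the origin, since $p_k(1,\dots,1)=1$. Each barycentric coordinate thus extends to a linear form on $U^*$, that is, to a vector $v^j\in U$. This gives (i) and (ii).

The function $s\mapsto Y(\theta+sv^j)$ has frequencies in $[-1,1]$ and derivative $iY_j(\theta+sv^j)$. If it vanishes identically, then $g_j=1$ on this orbit. Otherwise, Lemma 1 shows that, for $\rho<1$, the set of $s\in[0,1]$ where $g_j>1/\rho$ has measure at most $C\rho$. Since $g_j\le\varepsilon^{-C}$, its mean over the segment is at most $C\log(1/\varepsilon)$. Haar measure is invariant under this flow, which proves (iii). ∎

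*Proof of Theorem 2:* Put

$$V(y)=\sum_n\log\frac1{|y(t_n)|+\varepsilon},\qquad \mathrm{Err}=\log\frac1\varepsilon+N\log\log\frac1\varepsilon.$$

The function $g_j(\omega\tau)$ has cost $r$. On the event of Lemma 3, Lemmas 4 and 5 give

$$V(y)\le V(y_j)+r\log F+O(\mathrm{Err}).\tag{8}$$

Start from a grid sum $x$, and repeatedly replace $y$ by a $y_j$ with $\|y_j\|\ge\|y\|/m$. We call this the *descent*. Its successive choices form a label with boundedly many values.

The descent ends at a sum $y$ of rank zero with $\|y\|\ge c$. The function $(|y|+\varepsilon)^{-1/m}$ has cost zero, and its integral is bounded by (5). Hence $V(y)\le O(\mathrm{Err})$.

Let $r_1,r_2,\dots$ be the ranks encountered, and let $p$ be the number of points of $x$. Then

$$V(x)\le\Big(\sum_jr_j\Big)\log F+O(\mathrm{Err}),\qquad\sum_jr_j\le p-1\le m-1.\tag{9}$$

If (6) holds, then $V(x)\ge N\log(1/(3\varepsilon))$. Consequently,

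$$N\Big(\log\frac1\varepsilon-C\log\log\frac1\varepsilon\Big)\le(m-1)\log F+C\log\frac1\varepsilon.$$

This contradicts the hypothesis on $N$ when $\varepsilon\le\varepsilon_0(m,\eta)$. ∎

## IV. THE EXACT EXPONENT

Fix a large $N$, and let $\delta$ be small in terms of $m$ and $N$. Put $\ell=\log(1/\delta)$ and assume

$$\delta^{-(N-3)}\le F\le\delta^{-(N-2)}.\tag{10}$$

Then $\mathrm{Err}=O(\ell)$, with a constant independent of $N$. Any inequality $c\log F\le O(\ell)$ is therefore impossible once $N\ge N_0(m)$.

We work on the event of Lemma 3 and suppose that a grid sum $x$ satisfies (6). Then

$$V(x)\ge(m-1)\log F-O(\ell),\tag{11}$$

so (9) is nearly an equality. We show that $x$ must resemble (3), and then count such sums precisely.

### A. Reduction to Rank One

By (9) and (11), $\sum r_j=m-1$. Thus all amplitudes are nonzero, all $p_k$ are distinct, and step $j$ removes exactly $r_j$ terms. Distinctness of the $p_k$ forces all frequency gaps to exceed $H$. By Lemma 2, every sum in a descent has its largest coefficient modulus between $c$ and $C$.

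The next lemma says that independent lines added to a sum of rank one are less effective than (9) allows.

*Lemma 6:* Suppose that the $p_k$ are distinct. Let $y$ have rank one, $D+1\ge2$ terms and a coefficient of modulus at least $c$. Let $z$ be obtained by adding $s\ge1$ terms to $y$. Assume that $z$ has rank $s+1$, and that its coefficients are bounded by $C$ and determined by the type and a label. Then, for some $c'=c'(m)>0$,

$$V(z)\le(D+s-c')\log F+O(\ell).$$

*Proof:* See Appendix II. ∎

*Property 3:* The sum $x$ has rank one.

*Proof:* Let $z_0$ be the last sum of positive rank $r$ in the descent. It has exactly $r+1$ terms. By (8) and (11), $V(z_0)\ge r\log F-O(\ell)$. If $r\ge2$, this contradicts Lemma 6, with $y$ formed by the two largest terms. Hence $z_0$ has two terms, with indices $k_0,k_1$, and

$$V(z_0)\ge\log F-O(\ell).\tag{12}$$

Now repeat the descent from $x$ with
$$U'=\{u\in U:u_{k_0}=u_{k_1}\}$$
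in place of $U$. Call the terms with a common restriction $p_k|_{U'}$ a *class*. The multipliers are constant on each class.

At a step of rank $r'$ relative to $U'$, use the test function $g_j/(|Z_0|+\varepsilon)$. It has cost $r'+1$. The modulus $|Z_0|$ is constant along $U'$, and $[(|Z_0|+\varepsilon)^{-1}]\le C\ell$. Integrating first along $v^j$ therefore bounds the mean of the test function over $\mathbb T_U$ by $C\ell^2$. From (7) and (12),

$$V(y)\le V(y_j)+r'\log F+O(\ell).\tag{13}$$

Suppose that there are $p'$ classes. This descent ends at a multiple $y$ of one class, with $D+1$ terms and rank at most one. The ordinary descent gives $V(y)\le D\log F+O(\ell)$. The relative ranks $r'$ add up to at most $p'-1$, while $p'-1+D\le m-1$.

By (11), both of these inequalities are equalities. Each step therefore removes exactly $r'$ classes, and every removed class is a single term. Since $k_0$ and $k_1$ are in the same class, they belong to $y$. Thus $D\ge1$.

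If $p'>1$, the last step starts from a sum $z$ made of $y$ and $s\ge1$ single terms, whose $s+1$ classes are affinely independent. So $z$ has rank $s+1$. By (11) and (13),

$$V(z)\ge(D+s)\log F-O(\ell),$$

which contradicts Lemma 6. Hence $p'=1$, and $x$ has rank one. ∎

### B. Reduction to Nearly Harmonic Sums

For integers $0=h_1<\dots<h_m=Q$, define

$$\mu=\min_k\prod_{l\ne k}|h_k-h_l|,\qquad w_k=\frac{\mu}{\prod_{l\ne k}(h_k-h_l)}.$$

Then $\max|w_k|=1$ and $\mu\ge Q/2$. The usual identities for divided differences give

$$\sum_kw_kh_k^j=0\quad(0\le j<m-1),\qquad\sum_kw_kh_k^{m-1}=\mu.\tag{14}$$

Let $\psi_1,\dots,\psi_{m-1}$ be complex affine functions on $I$, with $\psi_1$ a real constant, and put

$$G(\tau,\theta)=\sum_kw_k\exp\Big(ih_k\theta+\sum_{j=1}^{m-1}\psi_j(\tau)h_k^j\Big).\tag{15}$$

Fix $\beta=\beta(m)>0$ sufficiently small, and put $\kappa=\beta/(2m)$. Call $G$ *admissible* if $Q\le\delta^{-3\beta}$ and $\|\psi_j\|\le\delta^{1/2}$ for all $j$.

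The following lemma describes the sums for which (5) is nearly sharp.

*Lemma 7:* Let $x\in\mathcal E_m(F+1)$ have $m$ nonzero amplitudes, $c\le\max|a_k|\le C$, and frequency gaps at least $H$. Put $E=\{\tau\in I:|x(\tau)|\le2\varepsilon\}$. If $|E|>\delta^{1+\kappa}$, there are an admissible $G$ and a real affine function $\theta(\tau)=\nu\tau+\varphi$ such that

$$\varepsilon^{-2}\le\nu\le2F+3,\qquad|G(\tau,\theta(\tau))|\le C|x(\tau)|\quad\text{on }I.$$

Moreover, $\operatorname{dist}(\theta(\tau),2\pi\mathbb Z)\le2\delta^{1/2}$ on $E\setminus A$. The set $A$ has measure at most $\delta^{1+\kappa}$ and depends only on the amplitudes and frequency differences.

*Proof:* See Appendix III. ∎

Apply this to our sum $x$, taking $A=E$ if $|E|\le\delta^{1+\kappa}$. By Property 3, the function

$$g=1+\delta^{-1}\mathbf 1_E+\delta^{-1-\kappa}\mathbf 1_A$$

has cost one. By (5), $\int_Ig\le C$. All the instants lie in $E$. If $n_A$ of them lie in $A$, then (7) gives

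$$N\ell+\kappa n_A\ell\le\log F+O(\ell).$$

Thus $n_A\le n_0$ for an integer $n_0=n_0(m)$. For $N>n_0$, the case $A=E$ is excluded. Hence there are $G$ and $\theta$ as in Lemma 7 such that

$$\begin{aligned}&|G(t_n,\theta(t_n))|\le C\varepsilon&&\text{for all }n,\\&\operatorname{dist}(\theta(t_n),2\pi\mathbb Z)\le2\delta^{1/2}&&\text{for all but at most }n_0\text{ indices.}\end{aligned}\tag{16}$$

### C. Counting the Nearly Harmonic Sums

For admissible $G$, let $\Delta$ be the smallest of $\delta,2\delta,4\delta,\dots$ such that $\|\psi_j\|\le\Delta^j$ for all $j$. Put $\Gamma=2Q\Delta/\delta\ge2$.

*Lemma 8:* Fix $C_0=C_0(m)$. Let $S$ be the subset of $I\times[-\pi,\pi]$ where $|G|\le C_0\varepsilon$, and let $S_0$ be its part where $|\theta|\le\delta^{1/3}$.

(i) For $0\le j\le m-1$, we have $|\partial_\theta^jG|\le CQ^C(|\theta|+\Delta)^{m-1-j}$. This does not use the minimality of $\Delta$.

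(ii) On $S$, the phase $\theta$ belongs to a union of arcs that depends only on $h$ and $\Delta$ and has length at most $\delta\Gamma^C$.

(iii) On $S_0$, we have $|\theta|\le\delta\Gamma^C$.

(iv) The area of $S_0$ is at most $C\delta\Gamma^{-c}$.

*Proof:* See Appendix IV. ∎

*Proof of Theorem 1:* We bound the probability that (16) has a solution. Fix $h$, $\Delta$ and a set of $n_0$ indices containing the exceptional ones.

Within this class, choose a net with precision $\delta\Gamma^{-C'}$ for $\nu$ and $\varphi$, and precision $\delta^j\Gamma^{-C'}$ for $\psi_j$. It has at most $CF\delta^{-2}\Gamma^C$ elements.

Since $\partial G/\partial\psi_j=(-i\partial_\theta)^jG$, parts (i) and (iii) show that, for $C'$ large, passing to the net changes $G(t_n,\theta(t_n))$ by at most $\varepsilon$ at each nonexceptional instant. For the net element, $(t_n,\theta(t_n)\bmod2\pi)$ thus lies in $S_0$, with $C_0$ increased by one.

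Divide $I$ into intervals of length between $\pi/\nu$ and $2\pi/\nu$. On each one, $\theta(\tau)$ makes at most one turn. For fixed $\theta$, the value $G(\tau,\theta)$ varies there by at most $\varepsilon$, because $|\partial_\tau G|\le CQ\Delta\le1$ and $\nu\ge\varepsilon^{-2}$. After increasing $C_0$ again, the probability for one nonexceptional instant is at most the area of $S_0$, hence at most $C\delta\Gamma^{-c}$.

By (ii), an exceptional instant has probability at most $\delta\Gamma^C$. The same bound holds after passing to the net, since there are at most $Q$ arcs (Appendix IV). By independence, the total probability is at most

$$C(m,N)\,F\delta^{N-2}\sum_{h,\Delta}\Gamma^{\,C-c(N-n_0)}.$$

There are at most $Q^{m-2}$ vectors $h$ for each $Q$, and $\Delta/\delta$ is a power of two. The sum is therefore bounded when $N\ge N_0(m)$. Under (10), we have proved

$$\mathbb P[\sigma_m(\boldsymbol t,F)<\varepsilon]\le\varepsilon+C(m,N)F\delta^{N-2}.$$

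Taking $F=\xi\delta^{-(N-2)}$ gives (4) for $\delta\le\xi\le1$ and small $\delta$. Smaller $\xi$ follow by monotonicity, and the remaining cases by enlarging the constant.

Finally, apply the Borel–Cantelli lemma with $\varepsilon=2^{-j}$ and $\xi=j^{-2}$. Monotonicity in $\varepsilon$ and Property 2 give the almost sure limit. ∎

## V. CONCLUSION

Once noise is taken into account, irregular sampling has a Nyquist limit, and this limit depends on the number of lines. For $K$ cisoids and $N\ge N_0(2K)$ random instants, its worst-case order is $T^{-1}\varepsilon^{-(N-2)/(2K-1)}$ as $\varepsilon\to0$. No design of the same duration improves this order, and restricting random instants to prescribed nights changes only the constant. The limiting ambiguities are nearly harmonic families of lines that cancel to high order at the sampling instants.

Three questions are left open: the smallest valid $N_0$, the exponent below that threshold, and whether a fast estimator can attain the bound.

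## APPENDIX I
## PROOFS OF LEMMAS 1 AND 2

*Lemma 1.* By rescaling and covering, take $\Lambda=1$ and $J=[0,1]$. The sum $P$ solves $\prod_{k=1}^m(\partial-i\lambda_k)P=0$ with $\lambda\in[-1,1]^m$. Normalize its initial data to have norm one. These solutions form a compact family of entire functions, none identically zero.

Jensen's formula and the Borel–Carathéodory inequality [17, Sec. 3.9] then give, on $J$,

$$P'(s)/P(s)=\sum_\zeta(s-\zeta)^{-1}+O(1),$$

where the sum is over at most $C$ zeros. For small $\rho$, the set in the lemma lies within $C\rho$ of these zeros. For other $\rho$, the claim is trivial. ∎

*Lemma 2.* Applying (5) to an interval containing $I$ and $\tau$ gives

$$|x(\tau)|\le C(1+|\tau|)^{m-1}\|x\|.\tag{17}$$

Split the ordered frequencies at all gaps of length at least one. Each group has diameter at most $m$. It can be extracted by convolution with a modulated Schwartz function, whose seminorms before modulation are bounded in terms of $m$. By (17), each demodulated group and its first $m$ derivatives are bounded by $C\|x\|$ at zero. For groups of one frequency, this proves (i).

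For (ii), take $\|x\|=1$ with all samples below $\varepsilon$. Each demodulated group solves a differential equation with bounded characteristic roots and bounded initial data. On $I$, the solution is Lipschitz in these roots. Move the frequencies by at most $m\varepsilon^2$ to distinct grid points, keeping the initial data. This changes $x$ by $O(\varepsilon^2)$.

The new cisoids are orthogonal on $[0,2\pi/\varepsilon^2]$, so (17) bounds their amplitudes by $C\varepsilon^{-2(m-1)}$. Round the amplitudes, and add terms of zero amplitude if needed. The result is a grid sum satisfying (6). ∎

## APPENDIX II
## PROOF OF LEMMA 6

If $D=1$, all points of $z$ are affinely independent, and we relabel so that $y$ consists of the two largest terms. Let $\gamma$ be the largest coefficient modulus outside $y$. Let $Z'$ be $Z$ with that term deleted. By the rank assumption, some flow in $U$ rotates this term and fixes the other terms of $Z$.

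Let $b\ge c$ be the largest coefficient modulus in $y$. Suppose first that $D\ge2$ and $2m\gamma>b$. Rotating the selected term gives $[(|Z|+\varepsilon)^{-1}]\le C\ell$. By (7), $V(z)\le(s+1)\log F+O(\ell)$, which suffices. We may now assume that $D=1$ or $2m\gamma\le b$.

Put $M=|Y|+\gamma+\varepsilon$ and $\alpha=1/m^2$. We claim that

$$[M^{-1/D}]\le C\ell,\qquad\Big[M^{-1/D}\Big(\frac M{|Z|+\varepsilon}\Big)^{1+\alpha}\Big]\le C\ell.\tag{18}$$

Choose an integer vector $v\in U$ on which distinct forms among the $p_k-p_l$ take distinct values. On each closed orbit of $v$, the function $Y$ has $D+1$ distinct frequencies and supremum at least $b$. By (5), the set $\{|Y|\le\rho\}$ has relative measure at most $C\rho^{1/D}$. This proves the first bound.

If $\gamma\le\varepsilon$, or if $|Y|\ge2m\gamma$, then $M\le C(|Z|+\varepsilon)$. It remains to treat $\gamma>\varepsilon$ on the region $B=\{|Y|<2m\gamma\}$, where $M$ is comparable to $\gamma$.

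Put $f=|Z'|^2-\gamma^2$. If $\phi\in[-\pi,\pi]$ is the angle from the closest approach, the rotating term gives $|Z|\ge c\big(\big||Z'|-\gamma\big|+\gamma|\phi|\big)$. The mean of $(\gamma/|Z|)^{1+\alpha}$ over this rotation is therefore at most $C(\gamma^2/|f|)^\alpha$ on $B$.

Next integrate along an orbit of $v$. There, $f$ has fewer than $m^2$ frequencies.

- If $2m\gamma\le b$, each component $J$ of $B$ has an endpoint where $|Y|=2m\gamma$, and hence $|f|\ge\gamma^2$. By (5), $\int_J(\gamma^2/|f|)^\alpha\le C|J|$. The components have total length at most $C\gamma^{1/D}$, which cancels the factor $M^{-1/D}$.
- Otherwise, $D=1$ and $\gamma\ge c$. The two largest terms give $f$ a Fourier coefficient of modulus at least $\gamma^2$. Apply (5) on the whole orbit.

This proves (18). Its two functions have costs $1$ and $s+1$. With $\Sigma=\sum_n\log(1/M(\omega t_n))$, inequality (7) gives

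$$\frac\Sigma D\le\log F+O(\ell),\qquad\frac\Sigma D+(1+\alpha)(V(z)-\Sigma)\le(s+1)\log F+O(\ell).$$

Since $1+\alpha-1/D>0$, these combine to give

$$V(z)\le\Big(D+\frac s{1+\alpha}\Big)\log F+O(\ell).\qquad∎$$

## APPENDIX III
## PROOF OF LEMMA 7

Order the frequencies increasingly, and put $\Omega=\omega_m-\omega_1$. Choose $k$ with $|a_k|$ maximal. Let $P_0=e^{-i\omega_k\tau}x$, and list its nonzero frequencies $\mu_1,\dots,\mu_{m-1}$ by decreasing modulus. Define

$$P_j=P_{j-1}+iP_{j-1}'/\mu_j.$$

This removes frequency $\mu_j$ and preserves the constant term, so $P_{m-1}=a_k$.

*1) The exceptional set.* Put $\rho=\delta^{1+\beta/m}$. Let $A$ be the set where either

- $|P_{j-1}|\le\rho|P_j|$ for some $1\le j\le m-1$, or
- $|P_0^{(j-1)}|\le\rho|P_0^{(j)}|/\Omega$ for some $1\le j\le m-2$.

By Lemma 1, $|A|\le C\rho\le\delta^{1+\kappa}/2$.

On $E\setminus A$, the $m-1$ ratios $|P_{j-1}/P_j|$ exceed $\rho$ and have product at most $C\delta^{m-1}$. Treating the derivatives similarly, we obtain

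$$|P_{j-1}|\le\delta^{1-\beta}|P_j|\quad(j\le m-1),\qquad|P_0^{(j)}|\le\delta^{1-\beta}\Omega^j\quad(j\le m-2).\tag{19}$$

Divide $I$ into cells of length between $2/\Omega$ and $4/\Omega$. By the first ratio and Lemma 1, $E\setminus A$ fills at most a fraction $C\delta^{1-\beta}$ of each cell. Since $|E\setminus A|\ge\delta^{1+\kappa}/2$, it meets at least $\delta^{2\beta}\Omega$ cells.

The last ratio confines $\mu_{m-1}\tau$ to an arc of length $C\delta^{1-\beta}$ modulo $2\pi$. Such $\tau$ meet at most $C(|\mu_{m-1}|+\delta^{1-\beta}\Omega)$ cells. Comparing the two counts gives

$$|\omega_l-\omega_k|\ge c\delta^{2\beta}\Omega\qquad(l\ne k).\tag{20}$$

*2) The phases on $E\setminus A$.* For $l\ne k$, apply to $P_0$ the differential operator of order $m-2$ that removes all terms except $k$ and $l$. By (19) and (20), for small $\beta$,

$$\frac{a_le^{i\omega_l\tau}}{a_ke^{i\omega_k\tau}}=-\prod_{j\ne k,l}\frac{\omega_k-\omega_j}{\omega_l-\omega_j}\,\big(1+O(\delta^{3/4})\big)\quad\text{on }E\setminus A.\tag{21}$$

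Fix $\tau_*\in E\setminus A$. For every $\tau\in E\setminus A$ and every $l$, it follows that

$$(\omega_l-\omega_1)(\tau-\tau_*)\in2\pi\mathbb Z+O(\delta^{3/4}).\tag{22}$$

*3) Recurrence.* This step is the standard argument of Vinogradov's lemma; see [18]. Put $\lambda_l=(\omega_l-\omega_1)/\Omega$. By (22) with $l=m$, we have $\Omega(\tau-\tau_*)=2\pi j+O(\delta^{3/4})$ for an integer $|j|\le\Omega$. Each $j$ accounts for at most two cells.

Thus at least $\delta^{2\beta}\Omega/2$ such integers satisfy

$$\operatorname{dist}(j\lambda_l,\mathbb Z)\le\eta:=C\delta^{3/4}\quad\text{for all }l.$$

Two of them differ by an integer $1\le Q\le C\delta^{-2\beta}$. Hence $\eta_l:=\operatorname{dist}(Q\lambda_l,\mathbb Z)\le2\eta$.

Suppose that $\eta_l>0$. In a residue class modulo $Q$, the numbers $j\lambda_l$ advance by $\pm\eta_l$ modulo one. They pass near an integer at most $2\Omega\eta_l/Q+2$ times, with at most $4\eta/\eta_l$ terms per passage. Therefore

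$$\tfrac12\delta^{2\beta}\Omega\le8\eta\Omega+8Q\eta/\eta_l.$$

This gives $\Omega\eta_l/Q\le C\eta\delta^{-2\beta}\le\delta^{2/3}$, which also holds if $\eta_l=0$.

Let $h_l$ be the integer nearest to $Q\lambda_l$, and put $\nu_0=\Omega/Q$. Then

$$\omega_l-\omega_1=\nu_0h_l+O(\delta^{2/3}).\tag{23}$$

The gap assumption makes the $h_l$ strictly increasing. Divide them by their greatest common divisor, and adjust $Q$ and $\nu_0$ accordingly. We have $Q\le\delta^{-3\beta}$ and $H\delta^{3\beta}\le\nu_0\le\Omega$.

For $\tau\in E\setminus A$, (22) and (23) give $\nu_0(\tau-\tau_*)=2\pi j/Q+O(\delta^{2/3}/Q)$ for some integer $j$. Each $jh_l/Q$ is within $O(\delta^{2/3})<1/Q$ of an integer, so it is an integer. Coprimality forces $Q\mid j$. Thus

$$\nu_0(\tau-\tau_*)\in2\pi\mathbb Z+O(\delta^{2/3}).\tag{24}$$

*4) The normal form.* By (23), the right side of (21) equals $(w_l/w_k)(1+O(\delta^{2/3}))$. Evaluating (21) at $\tau_*$ and using (23), we get, on all of $I$,

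$$a_le^{i\omega_l\tau}=\chi(\tau)\,w_l\exp\big(ih_l\nu_0(\tau-\tau_*)+z_l(\tau)\big).$$

Here $c\le|\chi|\le C$, and each $z_l=O(\delta^{2/3})$ is affine with constant real part.

Interpolate $z_l=\sum_{j=0}^{m-1}\psi_jh_l^j$. The $\psi_j$ are affine with constant real part, and $\|\psi_j\|\le CQ^m\delta^{2/3}\le\delta^{1/2}$. Absorb $\psi_0$ into $\chi$, put $\theta=\nu_0(\tau-\tau_*)+\operatorname{Im}\psi_1$, and replace $\psi_1$ by its real part. This gives (15), and (24) gives the last assertion of the lemma. ∎

## APPENDIX IV
## PROOF OF LEMMA 8

We have $\Delta\le2\delta^{1/(2m)}$. The exponents $C$ below do not depend on $\beta$. Choose $\beta$ so that $Q^C(\Delta+\delta^{1/3})\to0$ for each of them.

We use the following interpolation fact twice. If a holomorphic function is bounded by $C$ on $|u|\le2$, its interpolating polynomial at $m$ nodes in $[0,1]$ has coefficients $O(1)$. This follows from Cauchy's formula for divided differences.

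Put $W(\theta)=\sum_kw_ke^{ih_k\theta}$. Interpolate $\exp(\sum_j\psi_j\Delta^{-j}u^j)$ at the nodes $\Delta h_k$. Since zero is a node,

$$G=W+\sum_{l=1}^{m-1}e_l(\tau)W^{(l)},\qquad|e_l|\le C\Delta^l.\tag{25}$$

*Part (i).* By (14), $W$ vanishes to order $m-1$ at zero. Taylor's formula and (25) give the claim.

*Part (ii).* The function $W$ is a polynomial of degree $Q$ in $e^{i\theta}$. Let $d$ be the distance from $e^{i\theta}$ to its roots, truncated at one. Factorization and Leibniz's rule give $|W^{(l)}|\le(Q/d)^l|W|$.

If $d\ge CQ\Delta$, then (25) gives $|W|\le2|G|\le C\varepsilon$ on $S$. Isolating a term with $|w_k|=1$ by Lagrange interpolation shows that $\max_{l<m}|W^{(l)}|\ge cQ^{-C}$. Hence $d\le CQ^C\delta$ in this case.

In all cases, $d\le CQ^C\Delta<1$ on $S$. The phase thus lies in at most $Q$ arcs, of total length at most $\delta\Gamma^C$.

*Part (iii).* For $|\theta|\le\delta^{1/3}$, Taylor's formula and (25) give

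$$|W(\theta)|\ge c|\theta|^{m-1},\qquad|G-W|\le CQ^C\Delta(|\theta|+\Delta)^{m-2}.$$

Thus $|G|\le C_0\delta^{m-1}$ implies $|\theta|\le CQ^C\Delta$.

*Part (iv).* For $|\theta|\le\delta^{1/3}$, we have $(-i\partial_\theta)^{m-1}G=\mu+o(1)$, whose real part is at least $Q/4$. A real function with $|f^{(n)}|\ge M$ on an interval satisfies $|\{|f|\le\eta\}|\le C_n(\eta/M)^{1/n}$ [19]. So each slice of $S_0$ at fixed $\tau$ has length at most

$$C\delta Q^{-1/(m-1)}.\tag{26}$$

This proves (iv) if $\Delta=\delta$.

Otherwise, put $R=(\Delta/\delta)^{1/(2m)}$. Discard the points where $|\partial_\theta^{j-1}G|\le(\delta/R)|\partial_\theta^jG|$ for some $1\le j\le m-2$. By Lemma 1, their area is at most $CQ\delta/R$. At the remaining points of $S_0$,

$$|\partial_\theta^jG|\le C\delta_1^{\,m-1-j}\quad(0\le j\le m-2),\qquad\delta_1=\sqrt{\delta\Delta}.$$

At such a point, let $T(h)=\sum_{l<m}T_lh^l$ interpolate $\exp(ih\theta+\sum_j\psi_j(\tau)h^j)$ at the $h_k$. Then $T_0=1$ and

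$$(-i\partial_\theta)^jG=\sum_kw_kh_k^jT(h_k).$$

By (14), these equations form a triangular system for $T_{m-1},\dots,T_1$, with diagonal $\mu$. Hence $|T_l|\le CQ^C\delta_1^l$.

For a suitable $\delta_2=CQ^C\delta_1$, it follows that $|T(h)-1|\le1/2$ when $|h|\le2/\delta_2$. The polynomial $ih\theta+\sum_j\psi_jh^j$ is small at the nodes, so it interpolates the principal logarithm of $T$. The interpolation fact gives

$$|i\theta+\psi_1|\le C\delta_2,\qquad|\psi_j(\tau)|\le C\delta_2^j\quad(j\ge2).$$

Since $\psi_1$ is real, $|\psi_1|\le C\delta_2$ as well.

By minimality of $\Delta$, some affine function $\psi_j$ has norm greater than $(\Delta/2)^j$. It can satisfy $|\psi_j(\tau)|\le C\delta_2^j$ only on a set of measure at most $C\delta_2/\Delta$. Together with (26), this yields

$$|S_0|\le CQ\delta/R+C\delta\,\delta_2/\Delta\le CQ^C\delta(\delta/\Delta)^{1/(2m)}.$$

Take a geometric mean of this bound and (26), giving a sufficiently small weight to the former. The result is $|S_0|\le C\delta\Gamma^{-c}$. ∎

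## REFERENCES

[1] L. Eyer and P. Bartholdi, "Variable stars: Which Nyquist frequency?" *Astron. Astrophys. Suppl. Ser.*, vol. 135, pp. 1–3, 1999.

[2] C. Koen, "The Nyquist frequency for irregularly spaced time-series: A calculation formula," *Mon. Not. R. Astron. Soc.*, vol. 371, pp. 1390–1394, 2006.

[3] S. Bourguignon, H. Carfantan, and J. Idier, "A sparsity-based method for the estimation of spectral lines from irregularly sampled data," *IEEE J. Sel. Topics Signal Process.*, vol. 1, no. 4, pp. 575–585, 2007.

[4] M. Pesavento, "Ambiguity analysis and design of sparse arrays via generalized Vandermonde rank conditions," arXiv:2606.00360, 2026.

[5] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, pp. 553–583, 2002.

[6] G. S. Alberti, D. Poletti, S. Sanna, and M. Santacesaria, "Analytic inverse problems with finitely many random measurements," arXiv:2608.14324, 2026.

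[7] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Commun. Pure Appl. Math.*, vol. 61, pp. 1025–1045, 2008.

[8] G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, "Compressed sensing off the grid," *IEEE Trans. Inform. Theory*, vol. 59, no. 11, pp. 7465–7490, 2013.

[9] R. Heckel and M. Soltanolkotabi, "Generalized line spectral estimation via convex optimization," arXiv:1609.08198, 2016.

[10] X. Chen, D. M. Kane, E. Price, and Z. Song, "Fourier-sparse interpolation without a frequency gap," in *Proc. IEEE FOCS*, 2016.

[11] X. Chen and E. Price, "Active regression via linear-sample sparsification," in *Proc. COLT*, 2019.

[12] D. L. Donoho, "Superresolution via sparsity constraints," *SIAM J. Math. Anal.*, vol. 23, pp. 1309–1331, 1992.

[13] L. Demanet and N. Nguyen, "The recoverability limit for superresolution via sparsity," arXiv:1502.01385, 2015.

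[14] D. Batenkov, G. Goldman, and Y. Yomdin, "Super-resolution of near-colliding point sources," *Inf. Inference*, vol. 10, pp. 515–572, 2021.

[15] J. W. S. Cassels, *An Introduction to Diophantine Approximation*. Cambridge Univ. Press, 1957.

[16] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, vol. 5, pp. 663–717, 1994.

[17] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford Univ. Press, 1986.

[18] B. Green and T. Tao, "The quantitative behaviour of polynomial orbits on nilmanifolds," *Ann. Math.*, vol. 175, pp. 465–540, 2012.

[19] A. Carbery, M. Christ, and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *J. Amer. Math. Soc.*, vol. 12, pp. 981–1015, 1999.
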